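\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}

\title{\textbf{Maximum Likelihood for Dense Random-Effect Covariances in Normal Varying Coefficient Mixed Models: Uniqueness, a Geometric-Mean Limit, and Prediction Risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A migration table with millions of entries may contain only one draw of the regional push and pull effects. We ask what maximum likelihood returns when their covariance is a product $\Sigma\otimes\Omega$ of unstructured within-region and between-region matrices. We work in the normal varying coefficient mixed model, with fixed error variance and spline penalty and nonsingular information for the effects. The estimate exists and is almost surely unique in every dimension, even from one draw. It is generally inconsistent. With many well-measured, weakly dependent regions, a fixed number of effects per region, and a well-conditioned design, $\widehat\Sigma$ approaches, up to scale, the matrix geometric mean of the true covariance and a noise covariance. For isotropic designs this is the square root of the truth. For one draw and balanced designs, we reduce the global maximization to one singular value decomposition and a short list of convex programs. In that setting strong components mask weaker ones, and the empirical best linear unbiased predictor has unbounded risk whenever both factors have dimension at least two. We find the growth rate of this risk and its exact constant.
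\end{abstract}

\noindent\textbf{Keywords:} Empirical Bayes, Kronecker Covariance, Matrix Geometric Mean, Random Effects, Singular Value Shrinkage, Varying Coefficient Models

\section{Introduction}

Migration records are now large enough to measure, region by region, the pressure to leave and the attraction to arrive. \citet{DL} study about six million monthly flows among 154 commuting zones with a Varying Coefficient Mixed Model (VCMM) that gives each zone a random push effect and a random pull effect. They show how to fit the model from distributed sufficient statistics, and they allow the random-effect covariance to be dense. Their simulations use a Kronecker product covariance. Their application leaves the $308\times308$ covariance unstructured and interprets a $154\times154$ correlation matrix between zones and a $2\times2$ push--pull covariance matrix.

This covariance is an unusual target for estimation. Additional flows measure the same 308 effects more precisely, but they never supply a second draw of them. Maximum likelihood (ML) and restricted maximum likelihood (REML) are among the covariance updates that \citet{DL} permit, and their theory shows that the distributed iterates reproduce the centralized ones. It leaves open a prior question: \emph{what does the likelihood estimate when a dense covariance is fitted to one draw of the effects, and how well does the fitted model predict them?}

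We answer this question for the normal linear VCMM, with fixed error variance and spline penalty and nonsingular information for the effects. The covariance is $\Sigma\otimes\Omega$, where the $q\times q$ within-region matrix $\Sigma$ and the $G\times G$ between-region matrix $\Omega$ are both unstructured. A fully unstructured covariance is the case $q=1$. We first show that the ML estimate exists and is almost surely unique, for all dimensions and any number of draws. Our main result identifies its limit. Let $G$ grow with $q$ and the number of draws fixed, and suppose that the design is well conditioned, the regions are weakly dependent, and the measurement error is negligible relative to the effects. Then $\widehat\Sigma$ approaches, up to scale, the \emph{geometric mean of the true covariance and a noise covariance}. The noise receives half the weight however small it is. In an isotropic design with equal push and pull variances, a true correlation of $0.8$ is estimated in the limit as $0.5$, although a moment estimator is consistent.

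For one draw and balanced designs we also solve the nonconvex likelihood problem globally, using one singular value decomposition (SVD) and $m-1$ strictly convex programs, where $m=\min(G,q)$. The solution shows that a strong component raises the threshold for retaining the others. For $m\ge2$, the worst-case prediction risk over standardized effect matrices with squared operator norm at most $me^L$ is asymptotic to $\lfloor m^2/4\rfloor L$ when $L/\{\max(G,q)/m\}\to\infty$. Applying no shrinkage has risk $Gq$.

Our setting differs from that of existing Kronecker likelihood theory, in which the matrices are observed without error. There, \citet{DKH} and \citet{DM} determine the sample sizes needed for existence and uniqueness. With one observation the likelihood is unbounded if $G\ne q$, and its maximizer is not unique if $G=q\ge2$. \citet{Hoff} proves related limitations for testing, and \citet{Zhou} estimates both factors from one matrix under sparsity. The closest exact solution is that of \citet{AT}, who maximize a ridge-penalized, error-free likelihood through the SVD. In the square case their fitted eigenvalues, like ours, grow in proportion to the singular values. Latent Kronecker models are fitted by local iterative methods in \citet{BCW}, \citet{Stegle}, and \citet{Sundin}; the last of these, which adds hyperpriors, notes the lack of global solutions and performance guarantees. Exact solutions are known when only one factor is estimated \citep{TB} and for a variational approximation in Bayesian matrix factorization \citep{Nakajima}. We are not aware of an earlier uniqueness theorem, global solution, or limit theorem for the exact marginal likelihood with both factors unknown. Our proofs borrow the penalized least-squares form of a marginal likelihood \citep{Wipf} and the geodesic convexity of Kronecker models \citep{Wiesel}.

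Section~\ref{sec:model} sets up the likelihood, proves uniqueness, and gives the exact solution. Section~\ref{sec:limit} presents the geometric-mean limit, and Section~\ref{sec:risk} treats prediction. Section~\ref{sec:migration} returns to migration, and Section~\ref{sec:summary} concludes. Proofs are in the appendices.

\section{Problem Formulation and Marginal Likelihood for VCMMs}
\label{sec:model}

After spline expansion of the varying coefficients, the normal linear VCMM is
\[
y=\tilde X\tilde\beta+Z\alpha+\epsilon,\qquad
\epsilon\sim N(0,\sigma_\epsilon^2I),\qquad \alpha\sim N(0,V),
\]
with penalty prior $\pi(\tilde\beta)\propto\exp(-\tilde\beta^\top P\tilde\beta/2)$. We hold $\sigma_\epsilon^2$ and $P\succeq0$ fixed. The aggregated summaries of \citet{DL} include
\[
(b,C,d,B,H)=\sigma_\epsilon^{-2}
(\tilde X^\top y,\ \tilde X^\top\tilde X,\ Z^\top y,\ \tilde X^\top Z,\ Z^\top Z).
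\]
Write $\alpha=\vc A$, where $A=(A_1,\ldots,A_n)$ consists of $n$ independent draws of a $G\times q$ matrix of effects, and put $p=nq$. The migration model has $n=1$ and $q=2$. The covariance ranges over
\[
\mathcal V=\{I_n\otimes\Sigma\otimes\Omega:\ \Sigma\succeq0,\ \Omega\succeq0\}.
\]
The two factors are determined only up to reciprocal scalars.

Define the information matrix $M$ and the unshrunk estimate $Y\in\mathbb R^{G\times p}$ by
\[
M=H-B^\top(C+P)^{-1}B,\qquad
\vc Y=M^{-1}\{d-B^\top(C+P)^{-1}b\}.
\]
\emph{We assume throughout that $C+P$ and $M$ are positive definite.} Under the hierarchical model, with the unpenalized part of $\tilde\beta$ treated as fixed, $\vc Y\mid A\sim N(\vc A,M^{-1})$. We write $\|X\|_M^2=(\vc X)^\top M\vc X$. Integrating out $\tilde\beta$ and $\alpha$ gives, up to a constant, the deviance
\begin{equation}\label{eq:dev}
D(V)=\log\det(I+MV)+(\vc Y)^\top(M^{-1}+V)^{-1}\vc Y .
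\end{equation}
This is the REML criterion when $P$ is singular. In either case we call a minimizer of $D$ over $\mathcal V$ an ML estimate. The best linear unbiased predictor associated with $V$ is
\begin{equation}\label{eq:blup}
\vc\widehat A=V(M^{-1}+V)^{-1}\vc Y .
\end{equation}
All of these quantities are available after one round of communication.

\subsection{Existence, Uniqueness, and Rank}

The nonzero members of $\mathcal V$ with a given range are parametrized by positive definite operators on the ranges of $\Sigma$ and $\Omega$. We call $V$ \emph{stationary} for a function if $V=0$ or if the derivative in these parameters vanishes at $V$. Every local maximum of the likelihood is stationary for $D$, including those at singular matrices.

\begin{theorem}[Existence, uniqueness, and rank of the ML estimate]
\label{thm:exist}
Let $n,G,q\ge1$ be arbitrary.
\begin{enumerate}
\item[\textnormal{(i)}] An ML estimate $\widehat V$ exists for every $Y$. It is unique for Lebesgue-almost every $Y$.
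\item[\textnormal{(ii)}] A stationary point of $D$ is determined by its predictor $\widehat A$. If the stationary point is nonzero, then the range of $\Omega$ is the column space of $\widehat A$, and the range of $\Sigma$ is spanned by the rows of $\widehat A_1,\ldots,\widehat A_n$. In particular, $\Omega$ has rank at most $nq$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:exist}. Part (i) shows that the sample-size thresholds of the error-free model disappear under any nonsingular measurement error with known covariance. Part (ii) shows that the fitted covariance puts variance only in the row and column directions that the predicted effects occupy.

\subsection{Exact Maximum Likelihood Estimation for Balanced Designs}

Let $n=1$. We call the design \emph{balanced} if $M=M_q\otimes M_G$. Replacing $Y$ and $A$ by $M_G^{1/2}YM_q^{1/2}$ and $M_G^{1/2}AM_q^{1/2}$ preserves $\mathcal V$ and reduces this case to $M=I$. Put $m=\min(G,q)$, take an SVD $Y=\sum_{i=1}^m s_iu_iv_i^\top$ with $s_1\ge\cdots\ge s_m$, and define
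\begin{equation}\label{eq:F}
F(a)=\sum_{i=1}^m\sum_{j=1}^m\log(1+a_ia_j)+\sum_{i=1}^m\frac{s_i^2}{1+a_i^2},
\qquad a\in[0,\infty)^m .
\end{equation}

\begin{theorem}[Global solution for balanced designs]
\label{thm:exact}
Let $n=1$ and $M=I$. The function $F$ has a nonincreasing minimizer $a$. Let $r$ be the number of its positive entries.
\begin{enumerate}
\item[\textnormal{(i)}] We have $\min D=\min F$. An ML estimate and its predictor are given by
\begin{equation}\label{eq:sol}
\widehat\Omega=\sum_i a_iu_iu_i^\top,\qquad
\widehat\Sigma=\sum_i a_iv_iv_i^\top,\qquad
\widehat A=\sum_i\frac{a_i^2}{1+a_i^2}\,s_iu_iv_i^\top .
\end{equation}
\item[\textnormal{(ii)}] If $r\le1$, then $a_1^2=(s_1^2-1)_+$. If $r\ge2$, then for $i\le r$,
\begin{equation}\label{eq:bounds}
a_i>1,\qquad \frac{s_i^2}{r}<\Big(a_i+\frac1{a_i}\Big)^2<\frac{2s_i^2}{r}.
\end{equation}
\item[\textnormal{(iii)}] The programs in Algorithm~\ref{alg} are strictly convex, and the algorithm returns an ML estimate.
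\item[\textnormal{(iv)}] If $1\le k<m$ and $s_{k+1}^2<k\log\{s_k^2/(4m)\}$, then $r\le k$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Global ML Estimation for a Balanced Design}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The matrix $Y$, standardized so that $M=I$.
\STATE Compute the SVD of $Y$ and set $a^{(1)}=(\sqrt{(s_1^2-1)_+},0,\ldots,0)$.
\FOR{$k=2,\ldots,m$}
\STATE Minimize $F(e^{x_1},\ldots,e^{x_k},0,\ldots,0)$ over $x\in[0,\infty)^k$, and let $a^{(k)}$ be the resulting argument of $F$.
\ENDFOR
\STATE \textbf{Output:} The estimates \eqref{eq:sol} for the $a^{(k)}$ with the smallest value of $F$.
\end{algorithmic}
\end{algorithm}

\noindent The proof is in Appendix~\ref{app:exact}. The function $F$ is not convex in $\log a$. The algorithm works because, at a global minimum of rank at least two, every retained component keeps more than half of its singular value, and $F$ is convex in $\log a$ on that region.

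For $q=1$ every design is balanced, and we recover the familiar one-factor solution \citep{TB},
\begin{equation}\label{eq:js}
\widehat V=(1-\|Y\|_M^{-2})_+\,YY^\top,\qquad \widehat A=(1-\|Y\|_M^{-2})_+\,Y .
\end{equation}
Two new features appear when $m\ge2$. First, by \eqref{eq:bounds}, the nonzero eigenvalues of $\widehat\Sigma$ are within a factor of two of $s_i/\sqrt r$ when $r\ge2$, whereas those of the moment estimator $Y^\top Y$ are $s_i^2$. Second, by part (iv), strong components mask weaker ones. For example, take $m=2$. If $(s_1,s_2)=(3,3)$, both components are kept, because $F(\sqrt{3.5},\sqrt{3.5})\approx10.02$ and the best rank-one value is $10+\log9\approx12.20$. If $(s_1,s_2)=(300,3)$, the second is deleted, because $9<\log(300^2/8)$. The next two sections develop these features in turn.

\section{Large-Sample Covariance Estimation for VCMMs}
\label{sec:limit}

We return to general designs and any fixed number $n$ of draws. Let the true covariance be $I_n\otimes\Sigma_0\otimes\Omega_0$. We keep $n$, $q$, and $\Sigma_0\succ0$ fixed and let $G\to\infty$ under the following conditions.
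\begin{enumerate}
\item[(C1)] $hI\preceq M\preceq\kappa hI$ for some $h=h_G>0$ and a fixed $\kappa$.
\item[(C2)] $\|\Omega_0\|_{\mathrm{op}}/\tr\Omega_0\to0$.
\item[(C3)] The total signal-to-noise ratio $\nu=h\tr\Omega_0$ satisfies $\nu/G\to\infty$.
\end{enumerate}
Condition (C1) does not require balance. Condition (C2) says that no single spatial pattern carries a fixed share of the variance. Condition (C3) says that a typical effect is measured accurately.

Partition $M$ into $G\times G$ blocks $M_{kl}$, and define the $p\times p$ matrix $T$ by
\[
T_{kl}=\tr(M_{kl}\Omega_0)/\nu .
\]
Thus $T$ is the information matrix averaged over regions, and $I\preceq T\preceq\kappa I$. Let $\Xi$ be the sum of the $n$ diagonal $q\times q$ blocks of $T^{-1}$. It describes the shape of the noise covariance, and for one draw it is $T^{-1}$. The geometric mean of $\Sigma_0$ and $\Xi$ is
\[
\Sigma_*=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\,\Xi\,\Sigma_0^{-1/2}\big)^{1/2}\Sigma_0^{1/2}.
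\]
It satisfies $\Sigma_*\Sigma_0^{-1}\Sigma_*=\Xi$ and is the midpoint of $\Sigma_0$ and $\Xi$ in the affine-invariant metric \citep{Bhatia}.

\begin{theorem}[Geometric-mean limit of the ML estimate]
\label{thm:limit}
Suppose that Conditions \textnormal{(C1)--(C3)} hold, with $n$, $q$, and $\Sigma_0\succ0$ fixed.
\begin{enumerate}
\item[\textnormal{(i)}] The ML estimate satisfies
\[
\frac{\widehat\Sigma}{\tr\widehat\Sigma}-\frac{\Sigma_*}{\tr\Sigma_*}\overset{p}{\longrightarrow}0 .
\]
The same holds for every sequence of stationary points of $D$ whose predictors satisfy $\|\widehat A-A\|_F=o_p(\|A\|_F)$.
\item[\textnormal{(ii)}] The ML predictor satisfies $\|\widehat A-Y\|_M^2=O_p(\nu^{-1})$.
\item[\textnormal{(iii)}] Uniformly over $\Sigma\succ0$ with condition number below any fixed bound,
\[
\min_{\Omega\succeq0}D(I_n\otimes\Sigma\otimes\Omega)-\min_{\mathcal V}D=O_p(\nu^{-1}).
\]
\item[\textnormal{(iv)}] In contrast, $Y^\top Y/\tr\Omega_0\overset{p}{\longrightarrow}I_n\otimes\Sigma_0$.
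\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:limit}. The matrix $\Sigma_*$ is proportional to $\Sigma_0$ only if $\Xi$ is. Hence ML recovers the shape of $\Sigma_0$ only when the noise happens to have the same shape. If $M=hI$, the limit is proportional to $\Sigma_0^{1/2}$. If $\Sigma_0=I$, it is proportional to $\Xi^{1/2}$, so the design can create a correlation that the effects do not have. As in the examples of \citet{NS}, the failure comes from maximizing over many nuisance parameters, since part (iv) gives a consistent estimator of the shape.

Part (iii) explains why vanishing noise has a lasting effect. At leading order, any change in $\Sigma$ can be absorbed by $\Omega$. The first term of the profile deviance that depends on $\Sigma$ is proportional to
\begin{equation}\label{eq:f}
f(\Sigma)=\tr(\Xi\Sigma^{-1})\,\tr(\Sigma_0^{-1}\Sigma).
\end{equation}
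The noise level multiplies this term but does not move its minimizer. Part (iii) also shows that a profile likelihood region with a fixed positive cutoff contains any given $\Sigma\succ0$ with probability tending to one.

\section{Prediction Risk for Balanced Designs}
\label{sec:risk}

A poorly estimated covariance might still give a good predictor. For $q=1$ and $G\ge3$, the predictor in \eqref{eq:js} is a positive-part James--Stein rule, and its risk in the norm $\|\cdot\|_M$ never exceeds that of $Y$ \citep{Baranchik}. This protection is lost once both factors are estimated.

Let $n=1$ and $M=I$, and write $R(A)=E(\|\widehat A-A\|_F^2\mid A)$ for the risk of the ML predictor. The risk of $Y$ is $Gq$. Put $\bar m=\max(G,q)$ and
\[
\mathcal A_L=\{A:\ \|A\|_{\mathrm{op}}^2\le me^L\},\qquad L\ge1 .
\]

\begin{theorem}[Worst-case risk of the ML predictor]
\label{thm:risk}
Let $n=1$, $M=I$, and $m\ge2$. In parts \textnormal{(i)} and \textnormal{(ii)}, $G$, $q$, and $L$ may all vary.
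\begin{enumerate}
\item[\textnormal{(i)}] If $mL/\bar m\to\infty$, then
\[
\sup_{A\in\mathcal A_L}R(A)=\{1+o(1)\}\lfloor m^2/4\rfloor L,
\]
and the ratio of this quantity to $Gq$ tends to infinity.
\item[\textnormal{(ii)}] If $mL/\bar m\to0$, then $R(A)=\{1+o(1)\}Gq$ uniformly over $A\in\mathcal A_L$.
\item[\textnormal{(iii)}] Fix $G$ and $q$, and draw $A$ from the model with $\Omega_0=I$ and $\Sigma_0=\diag(e^{\tau^4},\tau^2,\ldots,\tau^2)$. Then $\|\widehat A-A\|_F\to\infty$ in probability as $\tau\to\infty$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:risk}. In part (i), the worst case is attained asymptotically when half of the components mask the other half. In part (ii), the predictor gains nothing to first order, even at $A=0$. At that point the rule of \citet{EM} has risk $q(q+1)$ when $G\ge q+2$. Part (iii) shows that the error can diverge when the random-effect model is correctly specified.

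\section{Implications for Migration Analysis}
\label{sec:migration}

In the migration model, the means of the push and pull effects are absorbed by the unpenalized constant in the baseline function. We therefore express each set of effects in $G=153$ orthonormal contrasts, which preserves the Kronecker form. For a complete table whose only fixed effect is the baseline, $M=hI$ with $h=154\cdot252/\sigma_\epsilon^2$. A destination-specific covariate, such as disaster declarations, generally breaks this balance. Theorem~\ref{thm:exist} still applies if $M\succ0$, and Condition (C1) asks that the covariate terms not be nearly collinear with the effects.

If the whole covariance is unstructured, then \eqref{eq:js} shows that every fitted correlation, where defined, equals $1$ or $-1$. If the covariance is $\Sigma\otimes\Omega$, Theorem~\ref{thm:exist} gives $\widehat\Omega=\widehat A\Psi\widehat A^\top$ for some $2\times2$ matrix $\Psi\succeq0$. After mapping back to centered effects, the fitted correlation between zones $i$ and $j$ is
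\[
\cos(\vartheta_i-\vartheta_j),
\]
where $\vartheta_i$ is the polar angle of $\Psi^{1/2}(\widehat\alpha_i^O,\widehat\alpha_i^D)^\top$ and $\widehat\alpha_i^O,\widehat\alpha_i^D$ are the predicted push and pull effects. A correlation matrix of rank at most two has mean squared entry at least $1/2$. Strong fitted correlations therefore appear even when the zones are independent, and clustering them amounts to clustering one angle per zone.

For the push--pull correlation $\rho$, suppose that $M=hI$ and that the two true variances are equal. Under Conditions (C2) and (C3), Theorem~\ref{thm:limit} gives
\[
\widehat\rho_{\mathrm{ML}}\overset{p}{\longrightarrow}\frac{\rho}{1+\sqrt{1-\rho^2}},
\]
which halves Fisher's transform $\operatorname{artanh}\rho$. The correlation computed from $Y^\top Y$ is consistent and needs no further communication.

These statements concern ML and REML fits. \citet{DL} also allow moment-based updates, and their main text does not say which rule produced the reported estimates. We have not refitted their data and make no claim about those numbers.

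\section{Summary and Future Directions}
\label{sec:summary}

In the normal VCMM with nonsingular information, an unstructured Kronecker covariance has an almost surely unique ML estimate from a single draw. Under Conditions (C1)--(C3), its within-region factor settles halfway between the truth and the noise. For one draw and balanced designs, the estimate can be computed globally, and its predictor has unbounded risk when $G,q\ge2$. Natural next questions are the limit when the number of draws grows with $G$, the complexity of global maximization for unbalanced designs, and the extension to log-linear VCMMs.

\appendix

\section{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}

For $X=(X_1,\ldots,X_n)\in\mathbb R^{G\times p}$ and $x=\vc X$, define
\[
\phi(X,V)=x^\top V^+x+\log\det(I+MV),
\]
where $V^+$ is the Moore--Penrose inverse and $\phi=\infty$ if $x$ is not in the range of $V$. The ridge regression identity gives
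\begin{equation}\label{eq:var}
D(V)=\min_X\{\|Y-X\|_M^2+\phi(X,V)\},
\end{equation}
with unique minimizer \eqref{eq:blup}. The set $\mathcal V$ is closed, as one sees by normalizing $\tr\Sigma=1$.

\begin{lemma}\label{lem:inner}
For each $X$, the function $\phi(X,\cdot)$ has a unique minimizer $V(X)$ on $\mathcal V$, and this is its only stationary point with a finite value. We have $V(0)=0$. For $X\ne0$, the factors $\Omega$ and $\Sigma$ of $V(X)$ have as ranges the column space $\mathcal U$ of $X$ and the span $\mathcal R$ of the rows of $X_1,\ldots,X_n$.
\end{lemma}

\begin{proof}
The first term of $\phi$ equals $\sup_z(2z^\top x-z^\top Vz)$, so it is lower semicontinuous in $V$. The second is continuous and tends to infinity with $\|V\|$, because $M\succ0$. Hence a minimizer exists. It is stationary and has a finite value.

Let $V\ne0$ be any stationary point with a finite value. Finiteness means that the ranges of $\Omega$ and $\Sigma$ contain $\mathcal U$ and $\mathcal R$, and then
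\[
x^\top V^+x=\sum_{k=1}^n\tr(X_k^\top\Omega^+X_k\Sigma^+).
\]
Factor $\Omega=E_1E_1^\top+E_2E_2^\top$, where $(E_1,E_2)$ has full column rank and the columns of $E_1$ span $\mathcal U$. Such a factorization is obtained by rotating any full-rank factor of $\Omega$. Put $\Omega_t=E_1E_1^\top+tE_2E_2^\top$ for $t>0$. Since $E_1^\top\Omega_t^+E_1=I$, the first term of $\phi$ is constant along this path. The derivative of the second at $t=1$ is
\[
\tr\{(M^{-1}+V)^{-1}(I_n\otimes\Sigma\otimes E_2E_2^\top)\},
\]
which is positive unless $E_2$ is empty. Thus $\Omega$ has range $\mathcal U$, and by the same argument $\Sigma$ has range $\mathcal R$. For $X=0$ this excludes every $V\ne0$. For $X\ne0$, the point $V=0$ has an infinite value.

Now let $X\ne0$, and let $V'$ and $V''$ be two stationary points with finite values. Their factors have the same ranges. Diagonalize the two $\Omega$ factors simultaneously by congruence, and likewise the two $\Sigma$ factors. This gives a path $V_t=Ke^{t\Delta}K^\top$ in $\mathcal V$ of constant range, from $V'$ at $t=0$ to $V''$ at $t=1$, where $K$ has full column rank and $\Delta$ is diagonal. Writing $x=Kz$ and expanding in principal minors, we obtain
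\[
\phi(X,V_t)=\sum_i z_i^2e^{-t\Delta_{ii}}
+\log\sum_{\mathcal I}\det\{(K^\top MK)_{\mathcal I\mathcal I}\}\exp\Big(t\sum_{i\in\mathcal I}\Delta_{ii}\Big).
\]
Here $\mathcal I$ runs over all index sets, including the empty set, and all the minors are positive. The first term is convex in $t$. The second is strictly convex unless $\Delta=0$, because its exponents include $0$ and every $\Delta_{ii}$. The derivative vanishes at both $t=0$ and $t=1$. Hence $\Delta=0$ and $V'=V''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $V\neq0$ be stationary for $D$, with predictor $\widehat A$. By \eqref{eq:var}, the function $\|Y-\widehat A\|_M^2+\phi(\widehat A,\cdot)$ lies above $D$ and touches it at $V$. Both are smooth on the covariances with the same range as $V$, so their derivatives agree at $V$. Lemma~\ref{lem:inner} gives $V=V(\widehat A)$, which also holds when $V=0$. This proves (ii).

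The deviance is continuous and tends to infinity with $\|V\|$, so it attains its minimum on $\mathcal V$. Put $\pen(X)=\phi\{X,V(X)\}\ge0$. By \eqref{eq:var},
\begin{equation}\label{eq:pen}
\min_{\mathcal V}D=\min_X\{\|Y-X\|_M^2+\pen(X)\},
\end{equation}
and the predictor of any ML estimate attains the minimum on the right. The function
\[
Y\longmapsto\|Y\|_M^2-\min_{\mathcal V}D=\max_X\{2\langle Y,X\rangle_M-\|X\|_M^2-\pen(X)\}
\]
is finite and convex, hence differentiable almost everywhere. Each maximizer $X$ supplies the subgradient $2M\vc X$. At a point of differentiability the ML predictor is therefore unique, and by (ii) so is $\widehat V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

The function $F$ is continuous and coercive. Sorting $a$ into nonincreasing order leaves the first sum in \eqref{eq:F} unchanged and does not increase the second. Hence a nonincreasing minimizer exists.

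\paragraph{Part (i).} For any $a$, substituting the covariance in \eqref{eq:sol} into \eqref{eq:dev} and \eqref{eq:blup} gives deviance $F(a)$ and the stated predictor. Thus $\min D\le\min F$.

Conversely, let $X$ have rank $k\ge1$ and nonzero singular values $t_1\ge\cdots\ge t_k$, and put $\Theta=\diag(t_1,\ldots,t_k)$. By Lemma~\ref{lem:inner}, the factors of $V(X)$, written in singular bases of $X$, are $k\times k$ positive definite matrices that minimize
\[
\tr(\Theta\Omega^{-1}\Theta\Sigma^{-1})+\log\det(I+\Sigma\otimes\Omega).
\]
The minimizing pair is unique under the normalization $\tr\Omega=\tr\Sigma$. The objective and the normalization are unchanged when $\Omega$ and $\Sigma$ are exchanged. They are also unchanged when both matrices are conjugated by the same diagonal sign matrix. Uniqueness therefore forces $\Omega=\Sigma=\diag(a'_1,\ldots,a'_k)$, so that
\[
\pen(X)=\sum_{i\le k}(t_i/a'_i)^2+\sum_{i,j\le k}\log(1+a'_ia'_j).
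\]
Set $t_i=a'_i=0$ for $i>k$. Von Neumann's trace inequality gives $\|Y-X\|_F^2\ge\sum_i(s_i-t_i)^2$. Also $(s-t)^2+t^2/a^2\ge s^2/(1+a^2)$ for scalars with $a>0$. Hence $\|Y-X\|_F^2+\pen(X)\ge F(a')$. For $X=0$ the left side equals $F(0)$. By \eqref{eq:pen}, $\min D\ge\min F$.

\paragraph{Part (ii).} If $r\le1$, we minimize $\log(1+a_1^2)+s_1^2/(1+a_1^2)$ and obtain $a_1^2=(s_1^2-1)_+$. In general, differentiating $F$ in a positive coordinate gives
\begin{equation}\label{eq:stat}
\sum_{j\le r}\frac{a_ia_j}{1+a_ia_j}=\frac{s_i^2a_i^2}{(1+a_i^2)^2},\qquad i\le r.
\end{equation}
Let $r\ge2$, and put $z=a_r^2$ and $z_j=a_ra_j\ge z$ for $j<r$. Replacing $a_r$ by zero cannot decrease $F$, so
\begin{equation}\label{eq:delete}
\frac{s_r^2z}{1+z}\ge\log(1+z)+2\sum_{j<r}\log(1+z_j).
\end{equation}
By \eqref{eq:stat}, the left side equals $z+(1+z)\sum_{j<r}z_j/(1+z_j)$. Therefore
\[
z-\log(1+z)\ge\sum_{j<r}\psi(z_j),\qquad
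\psi(w)=2\log(1+w)-\frac{(1+z)w}{1+w}.
\]
For $w\ge z$ we have $\psi'(w)=(1+2w-z)/(1+w)^2>0$. Hence $\psi(z_j)\ge\psi(z)=2\log(1+z)-z$, and
\[
\frac{z}{\log(1+z)}\ge2-\frac1r\ge\frac32>\frac1{\log2}.
\]
The left side is increasing in $z$, so $z>1$. Thus all positive $a_i$ exceed one, and every summand on the left of \eqref{eq:stat} lies in $(1/2,1)$. This gives \eqref{eq:bounds}.

\paragraph{Part (iii).} The functions $\log(1+e^{x_i+x_j})$ are convex, and the sum of those with $i=j$ is strictly convex and coercive on $[0,\infty)^k$. The function $1/(1+e^{2x})$ is convex for $x\ge0$. Each program is therefore strictly convex and has a solution. By (ii), the minimizer $a$ either equals $a^{(1)}$ or is feasible for the program with $k=r$. The best candidate thus minimizes $F$, and the computation in (i) shows that it yields an ML estimate.

\paragraph{Part (iv).} Suppose that $r>k\ge1$. By \eqref{eq:bounds}, $a_r>1$ and $4a_k^2>s_k^2/m$. Then \eqref{eq:delete} gives
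\[
s_{k+1}^2\ge s_r^2\ge2\sum_{j\le k}\log(1+a_ra_j)\ge k\log a_k^2>k\log\{s_k^2/(4m)\}.
\]
This is the contrapositive of (iv). \qed

\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

Replace $M$ by $M/h$, multiply $Y$ and $A$ by $\sqrt h$, and multiply every $\Omega$ by $h$. This leaves the claims unchanged, so we may take $h=1$ and $\nu=\tr\Omega_0$. Write $\bar\Sigma=I_n\otimes\Sigma$. For $X\in\mathbb R^{G\times p}$ let
\[
J(X)=(I_p\otimes X)^\top M(I_p\otimes X),
\]
the $p^2\times p^2$ matrix with blocks $X^\top M_{kl}X$. Call a random sequence $X$ \emph{accurate} if $\|X-A\|_F=o_p(\sqrt\nu)$.

\paragraph{Step 1: Laws of large numbers.} Write $A=\Omega_0^{1/2}W\bar\Sigma_0^{1/2}$, where $W$ has independent standard normal entries. Then $E(A^\top M_{kl}A)=\nu T_{kl}\bar\Sigma_0$. The variance of each entry is at most a constant times
\[
\|\Omega_0^{1/2}M_{kl}\Omega_0^{1/2}\|_F^2\le\kappa^2\|\Omega_0\|_{\mathrm{op}}\,\nu=o(\nu^2).
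\]
The same calculation applies with $I_G$ in place of $M_{kl}$. It follows, first for $X=A$ and then by (C1) for every accurate $X$, that
\begin{equation}\label{eq:lln}
X^\top X/\nu=\bar\Sigma_0+o_p(1),\qquad J(X)/\nu=T\otimes\bar\Sigma_0+o_p(1).
\end{equation}
In particular, an accurate $X$ has full column rank with probability tending to one, and we work on that event. Since $E\|Y-A\|_F^2=\tr M^{-1}\le Gp=o(\nu)$, the sequence $Y$ is accurate. This proves (iv).

\paragraph{Step 2: An exact decomposition.} Let $X$ have full column rank. By Lemma~\ref{lem:inner}, $V(X)$ has the form $V=\bar\Sigma\otimes X\Psi X^\top$ with $\Sigma\succ0$ and $\Psi\succ0$. For any covariance of this form,
\[
\phi(X,V)=\tr(\Psi^{-1}\bar\Sigma^{-1})+\log\det\{I+J(X)(\bar\Sigma\otimes\Psi)\}.
\]
Substitute $\Psi^{-1}=p\,\bar\Sigma^{1/2}Q\bar\Sigma^{1/2}$, where $Q\succ0$ is arbitrary, and factor $J(X)(\bar\Sigma\otimes\Psi)$ out of the determinant. This gives
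\begin{equation}\label{eq:split}
\phi(X,V)=c(X)+g_1(Q)+g_2(\Sigma,Q),
\end{equation}
where
\begin{align*}
c(X)&=\log\det J(X)+p^2-p^2\log p,\\
g_1(Q)&=p\,(\tr Q-\log\det Q-p),\\
g_2(\Sigma,Q)&=\log\det\big\{I+p\,J(X)^{-1}\big(\bar\Sigma^{-1}\otimes\bar\Sigma^{1/2}Q\bar\Sigma^{1/2}\big)\big\}.
\end{align*}
Both $g_1$ and $g_2$ are nonnegative, and $g_1(I)=0$. For accurate $X$, \eqref{eq:lln} gives $g_2(\Sigma,I)=O_p(\nu^{-1})$, uniformly over $\Sigma$ of bounded condition number. Hence
\begin{equation}\label{eq:penc}
0\le\pen(X)-c(X)=O_p(\nu^{-1}).
\end{equation}

\paragraph{Step 3: The factor $\Sigma$ of $V(X)$.} Let $X$ be accurate, and let $(\Sigma_X,Q_X)$ correspond to $V(X)$. By \eqref{eq:penc}, both $g_1(Q_X)$ and $g_2(\Sigma_X,Q_X)$ are $O_p(\nu^{-1})$. The first bound gives $Q_X=I+o_p(1)$. The matrix added to $I$ in $g_2$ has positive eigenvalues, so the second bound shows that they are all $o_p(1)$. Thus $g_2(\Sigma_X,Q_X)$ equals the trace of that matrix times $1+o_p(1)$.

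In the positive semidefinite order, $J(X)^{-1}$ lies between two multiples $1+o_p(1)$ of $\nu^{-1}T^{-1}\otimes\bar\Sigma_0^{-1}$, and $Q_X$ lies between two such multiples of $I$. These comparisons require no bound on $\Sigma_X$. With $f$ as in \eqref{eq:f}, they give
\[
g_2(\Sigma_X,Q_X)
=\{1+o_p(1)\}\frac p\nu\tr(T^{-1}\bar\Sigma_X^{-1})\tr(\bar\Sigma_0^{-1}\bar\Sigma_X)
=\{1+o_p(1)\}\frac{np}\nu f(\Sigma_X).
\]
The eigenvalues of $\Xi$, and hence of $\Sigma_*$, are bounded away from zero and infinity. The same expansion therefore holds for $g_2(\Sigma_*,I)$. Optimality and $g_1\ge0$ give $g_2(\Sigma_X,Q_X)\le g_2(\Sigma_*,I)$, so
\begin{equation}\label{eq:compare}
f(\Sigma_X)\le f(\Sigma_*)+o_p(1).
\end{equation}

That the geometric mean minimizes a criterion of this kind is known \citep[see][]{Zadeh}; we need a stable version. Since $\Sigma_*\Sigma_0^{-1}\Sigma_*=\Xi$, we may put
\[
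N=\Sigma_*^{1/2}\Sigma_0^{-1}\Sigma_*^{1/2}=\Sigma_*^{-1/2}\Xi\Sigma_*^{-1/2},
\qquad S=\Sigma_*^{-1/2}\Sigma_X\Sigma_*^{-1/2}.
\]
Then $f(\Sigma_X)=\tr(NS^{-1})\tr(NS)$ and $f(\Sigma_*)=(\tr N)^2$. In an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$,
\[
f(\Sigma_X)-f(\Sigma_*)=\sum_{i<j}N_{ii}N_{jj}\Big(\frac{\lambda_i}{\lambda_j}+\frac{\lambda_j}{\lambda_i}-2\Big).
\]
The $N_{ii}$ are bounded away from zero. By \eqref{eq:compare}, every ratio $\lambda_i/\lambda_j$ tends to one in probability. Hence, for every accurate $X$,
\begin{equation}\label{eq:shape}
\Sigma_X/\tr\Sigma_X-\Sigma_*/\tr\Sigma_*=o_p(1).
\end{equation}

\paragraph{Step 4: Proof of (i).} A stationary point with predictor $\widehat A$ equals $V(\widehat A)$, as shown in Appendix~\ref{app:exist}. If $\|\widehat A-A\|_F=o_p(\|A\|_F)$, then $\widehat A$ is accurate and \eqref{eq:shape} applies. For the ML predictor, put $\delta=\|Y-\widehat A\|_M$. Taking $X=Y$ in \eqref{eq:pen} gives
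\begin{equation}\label{eq:basic}
\delta^2+\pen(\widehat A)\le\pen(Y)=c(Y)+O_p(\nu^{-1}).
\end{equation}
Since $\pen\ge0$ and $c(Y)=O_p(\log\nu)$, we have $\delta^2=O_p(\log\nu)$. The ML predictor is therefore accurate, which completes (i).

\paragraph{Step 5: Proof of (ii) and (iii).} Both $J(Y)$ and $J(\widehat A)$ have eigenvalues of order $\nu$, and their difference has norm $O_p(\sqrt\nu)\,\delta$. Thus $|c(Y)-c(\widehat A)|=O_p(\nu^{-1/2})\,\delta$. Using $\pen(\widehat A)\ge c(\widehat A)$ in \eqref{eq:basic} gives
\[
\delta^2\le O_p(\nu^{-1/2})\,\delta+O_p(\nu^{-1}),
\]
which proves (ii). It follows that $\min D\ge c(\widehat A)=c(Y)+O_p(\nu^{-1})$. For a given $\Sigma$, take $\Omega=Y\bar\Sigma^{-1}Y^\top/p$, which corresponds to $X=Y$ and $Q=I$. By \eqref{eq:var} and \eqref{eq:split},
\[
D(\bar\Sigma\otimes\Omega)\le c(Y)+g_2(\Sigma,I)=c(Y)+O_p(\nu^{-1}),
\]
uniformly over $\Sigma$ of bounded condition number. This proves (iii). \qed

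\section{Proof of Theorem~\ref{thm:risk}}
\label{app:risk}

Write $Y=A+W$, where $W$ has independent standard normal entries. By Theorem~\ref{thm:exist}, the ML predictor is almost surely the one in Theorem~\ref{thm:exact}. We use the standard facts that $\|W\|_{\mathrm{op}}$ has mean at most $\sqrt G+\sqrt q$ \citep{DS} and, by the Gaussian Poincar\'e inequality, variance at most one. Thus $E\|W\|_{\mathrm{op}}^2\le5\bar m$.

\paragraph{Step 1: A bound on the residual.} By \eqref{eq:sol},
\[
\|Y-\widehat A\|_F^2=\sum_{i\le r}\frac{s_i^2}{(1+a_i^2)^2}+\sum_{i>r}s_i^2 .
\]
The first sum is at most $r^2$. For $r\ge2$ this follows from \eqref{eq:stat} and $a_i>1$, and for $r=1$ the sum equals $s_1^{-2}<1$.

For the second sum, replace every zero entry of $a$ by a number $\gamma>0$. This cannot decrease $F$, so
\begin{align*}
\frac{\gamma^2}{1+\gamma^2}\sum_{i>r}s_i^2
&\le2(m-r)\sum_{j\le r}\log(1+\gamma a_j)+(m-r)^2\log(1+\gamma^2)\\
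&\le(m-r)\sum_{j\le r}\log(1+a_j^2)+m^2\log(1+\gamma^2),
\end{align*}
where we used $(1+\gamma a_j)^2\le(1+\gamma^2)(1+a_j^2)$. Put $\Lambda=\log(e+s_1^2/m)$. For $1\le j\le r$, Theorem~\ref{thm:exact}(ii) gives $1+a_j^2\le2s_1^2/r$, so $\log(1+a_j^2)\le\Lambda+\log(2m/r)$. Since $r(m-r)\le\lfloor m^2/4\rfloor$ and $r\log(2m/r)\le m$, we obtain, also when $r=0$,
\begin{equation}\label{eq:resid}
\|Y-\widehat A\|_F^2\le m^2+(1+\gamma^{-2})\big\{\lfloor m^2/4\rfloor\Lambda+m^2+m^2\log(1+\gamma^2)\big\}.
\end{equation}
For $A\in\mathcal A_L$, Jensen's inequality gives
\begin{equation}\label{eq:Lambda}
E\Lambda\le\log(e+2e^L+10\bar m/m)\le L+\log(13\bar m/m).
\end{equation}

\paragraph{Step 2: The upper bound in (i).} Here $L\to\infty$ and $\bar m/m=o(L)$. Take $\gamma^2=L$ in \eqref{eq:resid} and use \eqref{eq:Lambda}. Since $\lfloor m^2/4\rfloor\ge2m^2/9$, we obtain
\[
E\|Y-\widehat A\|_F^2\le\{1+o(1)\}\lfloor m^2/4\rfloor L
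\]
uniformly on $\mathcal A_L$. Also $E\|W\|_F^2=Gq=m\bar m=o(m^2L)$. Minkowski's inequality gives the upper bound.

\paragraph{Step 3: The lower bound in (i).} Fix $\varepsilon\in(0,1/2)$ and put $k=\lfloor m/2\rfloor$. Let $A$ have $k$ singular values equal to $\sqrt m\,e^{L/2}$ and $m-k$ equal to $(1-2\varepsilon)\sqrt{kL}$. Then $A\in\mathcal A_L$. Since $kL/\bar m\to\infty$, Markov's inequality gives $\|W\|_{\mathrm{op}}\le\varepsilon\sqrt{kL}$ with probability tending to one. On this event, Weyl's inequality gives
\[
s_k^2\ge me^L/4,\qquad s_{k+1}^2\le(1-\varepsilon)^2kL .
\]
For large $L$ we have $(1-\varepsilon)^2L<L-\log16$, so Theorem~\ref{thm:exact}(iv) shows that $\widehat A$ has rank at most $k$. By the Eckart--Young theorem,
\[
\|\widehat A-A\|_F^2\ge(1-2\varepsilon)^2k(m-k)L=(1-2\varepsilon)^2\lfloor m^2/4\rfloor L .
\]
Taking expectations and then letting $\varepsilon\downarrow0$ proves the lower bound. The ratio to $Gq$ diverges because $Gq=o(m^2L)$.

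\paragraph{Step 4: Proof of (ii).} Since $L\ge1$, the hypothesis implies $m/\bar m\to0$. Taking $\gamma=1$ in \eqref{eq:resid} and using \eqref{eq:Lambda} gives
\[
E\|Y-\widehat A\|_F^2=O\big(m^2L+m^2\log(13\bar m/m)\big)=o(Gq)
\]
uniformly on $\mathcal A_L$. The claim follows from $E\|Y-A\|_F^2=Gq$ and Minkowski's inequality.

\paragraph{Step 5: Proof of (iii).} The value $s_1$ is at least the norm of the first column of $Y$, so $\log s_1^2\ge\tau^4+O_p(1)$. The value $s_2$ is at most the Frobenius norm of the remaining columns, so $s_2^2=O_p(\tau^2)$. By Theorem~\ref{thm:exact}(iv) with $k=1$, $\widehat A$ has rank at most one with probability tending to one. On that event $\|\widehat A-A\|_F$ is at least the second singular value of $A$. Write $A=W'\Sigma_0^{1/2}$ with $W'$ standard normal. Since $\Sigma_0\succeq\tau^2I$, this singular value is at least $\tau$ times the second singular value of $W'$, which is almost surely positive and does not depend on $\tau$. \qed

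\end{document}
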